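# Limits to the Smoothness of Convex Functions Vanishing on the Boundary of a Cone

Claude

*Autonomous unpublished manuscript*

In every Banach space whose Szlenk index exceeds $\omega$, a line-free convex cone with nonempty interior is constructed on which no essentially smooth convex function vanishing on the boundary has a locally uniformly continuous derivative. The spaces $C[0,\xi]$ all have $C^\infty$ norms, but the best smoothness that such functions achieve on all cones is $C^\infty$ for $\xi<\omega^\omega$, is $C^1$ for $\omega^\omega\le\xi<\omega_1$, and is not even Gateaux for $\xi\ge\omega_1$. In a Plichko space, Fréchet smooth functions of this kind exist on all cones exactly when some equivalent norm has a locally uniformly rotund dual.

*Keywords:* essentially smooth, barrier function, convex cone, Szlenk index, convex approximation

*2020 Mathematics Subject Classification:* 46B03, 46B20, 46G05, 52A41

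## 1. Introduction

In [6], Borwein and Vanderwerff constructed essentially smooth convex functions on general convex sets in Banach spaces with suitably rotund duals. For a line-free cone in $\mathbb R^N$ they obtained more. A power of the universal barrier gives an essentially smooth convex function that vanishes on the boundary [6, Theorem 4.4], and their integral formula shows that it is $C^\infty$ inside. Their paper closes with the problem of finding functions that vanish on the boundary in smooth Banach spaces. We examine how much of the finite dimensional theorem can survive.

All spaces are real. By a *cone* in $X$ we mean a closed convex cone $A\neq X$ with nonempty interior. A proper lower semicontinuous convex function is *essentially smooth* if its domain has nonempty interior, it is Gateaux differentiable there, and it has no subgradients elsewhere [3, Theorem 5.6]. A *defining function* for $A$ is an essentially smooth function with domain $A$ that vanishes on $\operatorname{bnd}A$. A *logarithmically homogeneous barrier* is a continuous convex function $F$ on $\operatorname{int}A$ that tends to $\infty$ at the boundary and satisfies $F(\lambda z)=F(z)-\nu\log\lambda$ for some $\nu>0$ and all $\lambda>0$. Smoothness of these functions always refers to $\operatorname{int}A$.

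We also need the Szlenk index, for which [17] is a general reference. Let $B^0_\epsilon=B_{X^*}$. Let $B_\epsilon^{n+1}$ consist of the points of $B^n_\epsilon$ all of whose relative weak\* neighborhoods have diameter greater than $\epsilon$, and continue transfinitely, taking intersections at limits. Then $\operatorname{Sz}(X,\epsilon)$ is the first index at which the set is empty ($\infty$ if there is none), and $\operatorname{Sz}(X)=\sup_\epsilon \operatorname{Sz}(X,\epsilon)$. Thus $\operatorname{Sz}(X)>\omega$ means that, for some $\epsilon>0$, the set $B^n_\epsilon$ is nonempty for every finite $n$.

In a separable space with a $C^k$ norm, every equivalent norm can be approximated by $C^k$ norms on bounded sets [7, 13]. Cones require approximation on the whole space. Azagra and Mudarra asked whether a $C^k$ norm suffices for such approximation of Lipschitz convex functions [2, Problem 1.4]. One possible obstruction is a quotient without a smooth norm, as in Haydon's examples [15]. The closest predecessor of our main result is the theorem of Fabian, Whitfield and Zizler [11] that a norm with locally uniformly continuous derivative forces superreflexivity, provided the space does not contain $c_0$. Without that proviso, smooth norms give no bound on the Szlenk index, since every $C[0,\xi]$ has an equivalent $C^\infty$ norm [14].

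We show that smooth functions on cones do give a bound, whether or not $c_0$ is present. The second section collects some convex analysis. The third proves that if every cone in $X$ has a defining function with locally uniformly continuous derivative, then $\operatorname{Sz}(X)\le\omega$. It also gives a version for Hölder derivatives with the best possible exponent. The fourth section shows that, among Plichko spaces, the hypothesis of a locally uniformly rotund (LUR) dual norm used in [6] is exactly what Fréchet smooth defining functions require. The last section treats all the spaces $C[0,\xi]$. In particular, the question of Azagra and Mudarra has a positive answer for $c_0$, and a negative answer for $C[0,\omega^\omega]$ whenever $k\ge2$. Its Hilbert space case is not addressed here.

## 2. Some Facts about Cones and Conjugates

Let $A$ be a cone, let $e\in\operatorname{int}A$, and write $X=Y\oplus\mathbb Re$. Then $A$ is the epigraph
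$$A_f=\{(x,r): f(x)\le r\}$$
of a continuous sublinear function $f$ on $Y$. It is line-free precisely when $f(x)+f(-x)>0$ for all $x\neq0$. Our first fact turns questions about $A_f$ into questions about $f$.

**Fact 2.1.** *Let $\mathcal S$ be the class $C^k$, where $1\le k\le\infty$, or the class of $C^1$ functions whose derivative has a fixed one of these properties: it is locally uniformly continuous, it is locally $\kappa$-Hölder ($0<\kappa\le 1$), or it locally has relatively compact range. For a continuous sublinear $f$ on $Y$, the following are equivalent.*

*(a) There is a convex $g\in\mathcal S$ on $Y$ with $g-f$ bounded.*

*(b) $A_f$ has a defining function in $\mathcal S$.*

*(c) $A_f$ has a logarithmically homogeneous barrier in $\mathcal S$.*

**Proof.** Assume (a). After replacing $g$ by $g(C\,\cdot)/C$ and adding a constant, we have $f+1\le g\le f+2$. For $\lambda>0$, the jointly convex function $\lambda g(x/\lambda)$ lies between $f(x)+\lambda$ and $f(x)+2\lambda$, so its derivative in $\lambda$ is at least $1$. For $r>f(x)$, let $\rho(x,r)$ be the solution $\lambda$ of $\lambda g(x/\lambda)=r$. Then $\rho$ is concave and positively homogeneous, and
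$$\tfrac12(r-f(x))\le\rho(x,r)\le r-f(x).$$
The implicit function theorem gives $\rho'=(-g'(u),1)/(g(u)-g'(u)u)$ with $u=x/\rho$, and hence $\rho\in\mathcal S$. The function $-\log\rho$ proves (c). The function $-\sqrt\rho$ extends continuously by $0$ to the boundary, where its slope in the direction $(0,1)$ is $-\infty$. This proves (b).

Conversely, let $G$ be as in (b) or (c), extended by $+\infty$. We may assume that $f$ is not linear. Then $A_f$ is the convex hull of its boundary, so in case (b) we have $G\le0$ on $A_f$. A convex function that is bounded above on a ray is nonincreasing along it. In both cases it follows that
$$G(z+a)\le G(z)\qquad(z\in\operatorname{dom}G,\ a\in A_f).\tag{2.1}$$
In case (c), one first takes $a\in\operatorname{int}A_f$, uses $2G(z+\lambda a)\le G(2z)+G(2\lambda a)$, and then passes to limits.

Choose $z\in\operatorname{int}A_f$ and $c>G(z)$, with $c<0$ in case (b). The closed convex set $\{G\le c\}$ lies between $z+A_f$ and $\operatorname{int}A_f$. It is therefore the epigraph of a Lipschitz convex function $g$ with $g-f$ bounded. At $(x,g(x))$ we have $G=c$, and also $\partial_rG<0$, because $G(x,r)<c$ for large $r$. The implicit function theorem and the formula $g'=-\partial_xG/\partial_rG$ show that $g\in\mathcal S$. □

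If $Y$ has a norm with LUR dual, then $f\,\square\,\|\cdot\|^2$ is $C^1$ and differs from $f$ by a bounded function; see the proof of [6, Corollary 3.4]. So in a space having an equivalent norm with LUR dual, every cone has a $C^1$ defining function.

Now let $f$ be the support function of a weak\* compact convex set $K\subset Y^*$, and let $g$ be convex with $f\le g\le f+1$. Then $-1\le g^*\le0$ on $K$, and $g^*=\infty$ off $K$. In particular, all subgradients of $g$ lie in $K$. Put
$$E(x,y)=g(x)+g^*(y)-y(x)\ge0,$$
so that $y$ is an $\eta$-subgradient at $x$ exactly when $E(x,y)\le\eta$. If $f(v)=1$ and $q\le1$, put
$$P(x,v,q)=\min\{E(x,y):y\in K,\ y(v)\ge q\}.$$
The minimum exists by weak\* compactness. We will use the following form of the Lagrange multiplier rule.

**Fact 2.2.** *Suppose $f(v)=1$ and $q<q'\le1$. There is $\tau$ with $0\le\tau\le P(x,v,q')/(q'-q)$ such that*
$$E(x+\tau v,y)\le E(x,y)-P(x,v,q)\quad\text{whenever } y\in K,\ y(v)\ge q.$$

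**Proof.** The function $P(x,v,\cdot)$ is finite, convex, nonnegative and nondecreasing on $(-\infty,1]$. Any subgradient $\tau$ at $q$ satisfies the stated bounds. For every $y\in K$ we have $E(x,y)\ge P(x,v,q)+\tau(y(v)-q)$, and so
$$g(x+\tau v)-g(x)=\max_{y\in K}\,[\tau y(v)-E(x,y)]\le\tau q-P(x,v,q).$$
Insert this in the identity $E(x+\tau v,y)=E(x,y)+g(x+\tau v)-g(x)-\tau y(v)$. □

## 3. Cones in Spaces with Large Szlenk Index

Our cones are indexed by a tree. A *word* is a finite sequence of pairs $(l,i)$ of positive integers. We call $l$ the *level* of the pair and $i$ its *label*. For $k\ge0$, a *$k$-word* is a word that has no pairs of level at most $k$, and at most $2^{l-k}$ pairs of level $l$ for each $l>k$. Writing concatenation as a product, we have:
$$\text{if $e$ has level $k+1$ and $w,w'$ are $(k+1)$-words, then $ewew'$ is a $k$-word.}\tag{3.1}$$

Let $T$ be the countable set of $0$-words, and write $s\preceq t$ if $s$ is an initial segment of $t$. The level $l(t)$ of a nonempty word is that of its last pair. Given weights $a_t\in(0,1]$ for the nonempty $t\in T$, we put two words in the same *class* if they have the same level and the same weight. The weights are *admissible* if there is $S<\infty$ such that, for every $t\in T$, the weights of the distinct classes meeting $\{s:s\preceq t\}$ add up to at most $S$.

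The first lemma combines the usual extraction of weak\* null trees from Szlenk derivations with Mazur's construction of basic sequences.

**Lemma 3.1.** *Let $Y$ be a closed subspace of finite codimension in $X$. Suppose that $\operatorname{Sz}(X,\epsilon_l)>2^l$ for all $l\ge1$, and that the weights $(a_t)$ are admissible. Then there are a bounded family $(y_t)_{t\in T}$ in $Y^*$ with $y_\emptyset=0$, and a basic sequence $(v_t)_{t\neq\emptyset}$ in $Y$, such that*
$$y_s(v_t)=\begin{cases}1&\text{if }t\preceq s,\\0&\text{otherwise,}\end{cases}\qquad\quad\|v_t\|\le\frac6{a_t\,\epsilon_{l(t)}}.\tag{3.2}$$

**Proof.** We begin with an observation. If $(d_\lambda)$ is a bounded weak\* null net with $\|d_\lambda\|>\epsilon/2$, and $F\subset X^*$ is a finite dimensional subspace, then
$$\liminf_\lambda d(d_\lambda,F)\ge\epsilon/4.\tag{3.3}$$
Indeed, suppose $\|d_\lambda-\phi_\lambda\|\le c$ along a subnet, with $\phi_\lambda\in F$. We may assume that $\phi_\lambda\to\phi$ in norm. Then $\|\phi\|\le c$ by weak\* lower semicontinuity, so $\epsilon/2\le2c$. Recall also that $d(d_\lambda,F)$ is the norm of $d_\lambda$ on the annihilator $F_\perp\subset X$.

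Enumerate the nonempty words of $T$ so that initial segments come first. For each class of level $l$, fix a base point in $B^{2^l}_{\epsilon_l}$. For $t$ of level $l$, let $m(t)\le2^l$ be the number of words $s\preceq t$ in the class of $t$. We recursively choose
$$z_t\in B_{\epsilon_l}^{2^l-m(t)},\qquad u_t\in Y,\qquad u_t^*\in X^*.$$

Suppose that $t$ is the $n$th word. Let $z_t^-=z_s$, where $s$ is the longest proper initial segment of $t$ in the same class. If there is no such $s$, let $z_t^-$ be the base point. In either case $z_t^-\in B_{\epsilon_l}^{2^l-m(t)+1}$. Let $U_n$ be the span of the earlier $u_s$. Choose a finite dimensional $F_n\supset F_{n-1}$ that contains $Y^\perp$, the earlier $u_s^*$, and finitely many unit functionals that norm $U_n$ within a factor $2$.

By the definition of the derivation and (3.3), we can choose $z_t$ so that $d_t=z_t-z_t^-$ has norm greater than $\epsilon_l/5$ on $(F_n)_\perp$, and norm at most $\min\{2^{-n},\epsilon_l/30\}$ on $U_n$. Obtain $u_t^*$ by subtracting from $d_t$ a norm preserving extension of $d_t|_{U_n}$. Then $u_t^*$ vanishes on $U_n$, and there is $u_t\in(F_n)_\perp$ with $u_t^*(u_t)=1$ and $\|u_t\|\le6/\epsilon_l$.

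The resulting system is biorthogonal, and $(u_t)$ is basic with constant at most $2$. Put
$$v_t=u_t/a_t,\qquad y_t=\sum_{\emptyset\neq s\preceq t}a_su_s^*|_Y.$$
Then (3.2) holds. Within a single class, the sum of the $d_s$ with $s\preceq t$ telescopes and has norm at most $2$. Hence $\|y_t\|\le2S+1$. □

Given these families, let $Z$ be the closed span of the $v_t$, and define
$$f(x)=\sup_{t\in T}y_t(x)+d(x,Z)\qquad(x\in Y).\tag{3.4}$$
This function is nonnegative. If $f(x)=f(-x)=0$, then $x\in Z$ and all its coordinates in the basis $(v_t)$ vanish. So $A_f$ is line-free.

Moreover, $f$ is the support function of $K=\overline{\operatorname{conv}}^{\,w^*}\{y_t\}+B_{Z^\perp}$. By (3.2), we have $f(v_t)=1$, and every $y\in K$ satisfies
$$0\le y(v_s)\le y(v_t)\ \text{ if }t\preceq s,\qquad y(v_s)+y(v_t)\le1\ \text{ if $s,t$ are incomparable}.\tag{3.5}$$

Let $g$ be convex with $f\le g\le f+1$, and put $q_k=\frac34+\frac1{4(k+1)}$. Call $(x,t)\in Y\times T$ *good at stage $k$* if
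$$tw\in T\quad\text{and}\quad P(x,v_{tw},q_k)\le2^{-k}\quad\text{for every nonempty $k$-word }w.$$
Since $E(0,y_t)\le1$ for all $t$, the pair $(0,\emptyset)$ is good at stage $0$. The next lemma is the main step. It halves the error by moving along a single vector.

**Lemma 3.2.** *Suppose that $(x,t)$ is good at stage $k$.*

*(a) For each label $i$ there is a pair $(x',t')$, good at stage $k+1$, such that $t'$ extends $t$, ends in $(k+1,i)$, and*
$$\|x'-x\|\le4(k+1)(k+2)2^{-k}\|v_{t'}\|.$$

*(b) Let $s_i$ be $t$ followed by the pair $(k+1,i)$, and let $\phi_i\in\partial g(x+12\cdot2^{-k}v_{s_i})$. Then $\|\phi_i-\phi_j\|\ge1/(3\|v_{s_i}\|)$ whenever $i\neq j$.*

**Proof.** (a) Put $e=(k+1,i)$ and $Q(s)=P(x,v_s,q_{k+1})$. By (3.5), $Q$ is nondecreasing along the tree. Also $0\le Q(tw)\le2^{-k}$ for every nonempty $k$-word $w$. We claim that $t'$ can be chosen so that
$$Q(t'w')-Q(t')\le2^{-k-1}\quad\text{for every $(k+1)$-word }w'.\tag{3.6}$$
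If $t'=te$ does not work, then $Q(tew)>2^{-k-1}$ for some $(k+1)$-word $w$. In that case take $t'=tewe$. By (3.1),
$$2^{-k-1}<Q(t')\le Q(t'w')\le2^{-k},$$
which gives (3.6). In both cases $t'w'\in T$ and $P(x,v_{t'},q_k)\le2^{-k}$.

Apply Fact 2.2 with $v=v_{t'}$, $q=q_{k+1}$ and $q'=q_k$, and put $x'=x+\tau v_{t'}$. The bound on $\tau$ gives the bound on $\|x'-x\|$. If $y$ attains the minimum defining $Q(t'w')$, then $y(v_{t'})\ge q_{k+1}$ by (3.5). Consequently
$$E(x',y)\le Q(t'w')-Q(t')\le2^{-k-1}.$$
Thus $(x',t')$ is good at stage $k+1$.

(b) Put $\sigma=12\cdot2^{-k}$. There is a $2^{-k}$-subgradient $y$ at $x$ with $y(v_{s_i})\ge3/4$. Hence
$$\sigma\phi_i(v_{s_i})\ge g(x+\sigma v_{s_i})-g(x)\ge\tfrac34\sigma-2^{-k}=\tfrac23\sigma.$$
Likewise $\phi_j(v_{s_j})\ge2/3$. Since $\phi_j\in K$, (3.5) gives $\phi_j(v_{s_i})\le1/3$. Therefore $(\phi_i-\phi_j)(v_{s_i})\ge1/3$. □

**Theorem 3.3.** *Let $Y$ be a closed subspace of finite codimension in a Banach space $X$. Under either hypothesis below, there is a continuous sublinear function $f$ on $Y$, with line-free epigraph, such that every $C^1$ convex function $g$ with $g-f$ bounded satisfies the corresponding conclusion.*

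*(a) If $\operatorname{Sz}(X)>\omega$, then there is a point on no neighborhood of which $g'$ is uniformly continuous.*

*(b) If $\operatorname{Sz}(X,\epsilon)\ge c\epsilon^{-p}$ for all $0<\epsilon<1$, where $c>0$ and $p>1$, then there is a point on no neighborhood of which $g'$ has relatively compact range or is $\kappa$-Hölder with $\kappa>1/(p-1)$.*

**Proof.** We first choose the data for Lemma 3.1. In case (b), take $\epsilon_l=c'2^{-l/p}$ with $c'$ small, and $a_t=l(t)^{-2}$. There is one class for each level, so the weights are admissible.

In case (a), take all $\epsilon_l$ equal to a suitable $\epsilon$. For $t$ of level $l$, put
$$a_t=\max\big(\{l^{-2}\}\cup\{4^{-k}:\text{the pair $(k,l)$ occurs in }t\}\big).$$
A word of $T$ has at most $2^k$ pairs of level $k$. These weights are therefore admissible, with $S=\sum_l l^{-2}+\sum_k2^k4^{-k}$.

Define $f$ by (3.4). After rescaling $g$ and adding a constant, we may assume that $f\le g\le f+1$. In both cases $\|v_t\|\le M_l:=6l^2/\epsilon_l$ at level $l$, and the numbers
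$$R_k=\sum_{j\ge k}12(j+1)(j+2)2^{-j}M_{j+1}$$
are finite and tend to $0$.

Start from any pair $(x_k,t_k)$ that is good at stage $k$, and apply Lemma 3.2(a) repeatedly, with any labels. This gives good pairs $(x_j,t_j)$ for $j\ge k$. Call the points appearing in Lemma 3.2(b) for $(x_j,t_j)$ the *test points* of stage $j$. All the $x_j$, and all these test points, lie in the closed ball $B(x_k,R_k)$.

Now fix one such sequence starting from $(0,\emptyset)$, and let $\bar x=\lim x_k$. Every neighborhood of $\bar x$ contains $B(x_k,R_k)$ for all large $k$.

To prove (b), note that the derivatives at the infinitely many test points of stage $k$ are $1/(3M_{k+1})$-separated. So $g'$ has relatively compact range on no neighborhood of $\bar x$. The test points themselves are within $24\cdot2^{-k}M_{k+1}$ of one another. If $g'$ is $\kappa$-Hölder near $\bar x$, it follows that
$$2^{k\kappa}=O\big(M_{k+1}^{1+\kappa}\big).$$
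This forces $\kappa\le(1+\kappa)/p$, that is, $\kappa\le1/(p-1)$.

To prove (a), fix $k$ and put $M=6\cdot4^{k+1}/\epsilon$. Given $l\ge k+2$, restart the construction from $(x_k,t_k)$, using the label $l$ at the first step. The word reached at stage $l-1$ contains the pair $(k+1,l)$. Its immediate successors $s$ of level $l$ therefore have $a_s\ge4^{-k-1}$, and so $\|v_s\|\le M$. Two test points of stage $l-1$ now lie in $B(x_k,R_k)$ at distance at most $24\cdot2^{1-l}M$, while their derivatives differ by at least $1/(3M)$. Since $M$ does not depend on $l$, the derivative is not uniformly continuous on $B(x_k,R_k)$. □

Taking $Y$ to be a hyperplane and using Fact 2.1, we obtain the cones.

**Corollary 3.4.** *(a) If $\operatorname{Sz}(X)>\omega$, then $X$ contains a line-free cone on which no defining function, and no logarithmically homogeneous barrier, has a locally uniformly continuous derivative. In particular, none is $C^2$.*

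*(b) If $\operatorname{Sz}(X,\epsilon)\ge c\epsilon^{-p}$ for $0<\epsilon<1$, where $c>0$ and $p>1$, then $X$ contains a line-free cone on which no such function has a locally $\kappa$-Hölder derivative with $1/(p-1)<\kappa\le1$. Nor is any such function $C^1$ and locally dependent on finitely many continuous linear functionals.*

**Remark 3.5.** When $\operatorname{Sz}(X)\le\omega$, the Szlenk power type $\lim_{\epsilon\to0}\log\operatorname{Sz}(X,\epsilon)/\log(1/\epsilon)$ exists by submultiplicativity [17]. So if every cone has a $C^2$ defining function, then $\operatorname{Sz}(X)\le\omega$ and the power type is at most $2$.

The exponent $1/(p-1)$ cannot be lowered. For $p>2$, the space $\ell_{p/(p-1)}$ satisfies the hypothesis of (b). On it, $f\,\square\,\|\cdot\|^{p/(p-1)}$ has a $1/(p-1)$-Hölder derivative and differs from $f$ by a bounded function, for every continuous sublinear $f$.

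## 4. The First Order Case

In nonseparable spaces, even Fréchet differentiability can fail. The use of closed unbounded sets against dual rotundity goes back to Talagrand [19], and the lattice result of [10] is the model for the next theorem. No lattice structure is assumed here.

**Theorem 4.1.** *If $(X^*,w^*)$ contains a homeomorphic copy of $[0,\omega_1]$, then some cone in $X$ has no Fréchet differentiable defining function.*

**Proof.** Let $(y_\alpha)_{\alpha\le\omega_1}$ be the copy, translated and scaled so that $y_{\omega_1}=0$ and $\|y_\alpha\|\le1$. For each $x$ we have $y_\alpha(x)=0$ eventually. After discarding an initial segment, the $y_\alpha$ therefore remain distinct on a given closed hyperplane $Y$, and we work in $Y$.

For $\alpha<\omega_1$, choose a countable set $N_\alpha\subset B_Y$ that norms $\operatorname{span}\{y_\beta:\beta\le\alpha\}$. Passing to a closed unbounded set of indices and relabeling, we may assume that $y_\beta$ vanishes on $N_\alpha$ whenever $\beta>\alpha$. Let $L_\gamma$ be the norm closed span of $\{y_\beta:\beta<\gamma\}$, and let $f=\max_\alpha y_\alpha$. Fréchet differentiable convex functions are $C^1$. By Fact 2.1, it suffices to rule out a $C^1$ convex function $g$ with $f\le g\le f+1$.

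Fix a countable limit ordinal $\gamma$, and consider the closed set
$$H=\{x\in Y:y_\gamma(x)\ge1,\ y_\beta(x)=0\text{ for all }\beta>\gamma\}.$$
A multiple $w$ of some element of $N_\gamma$ lies in $H$ and has $y_\gamma(w)=1$. Apply Ekeland's principle to $g-y_\gamma\ge0$ on $H$, with parameter $\delta<1/(2\|w\|)$. This gives $x_\gamma\in H$ such that $z_\gamma=g'(x_\gamma)$ satisfies
$$|z_\gamma|\le\delta\ \text{ on }\bigcup_{\alpha<\gamma}N_\alpha,\qquad z_\gamma(w)\ge1-\delta\|w\|.$$
If $z_\gamma$ were in $L_\gamma$, the first inequality would give $\|z_\gamma\|\le\delta$, contradicting the second. So $z_\gamma\notin L_\gamma$. By Šmulyan's criterion [6, Fact 2.3], there is an integer $n\ge\|x_\gamma\|$ such that
$$E(x_\gamma,y)>1/n\quad\text{for all }y\in L_\gamma.\tag{4.1}$$
The same $n$ works for a stationary set of $\gamma$. Put $\eta=1/(10n^2)$.

Radon measures on $[0,\omega_1]$ are atomic. Hence $z_\gamma=\sum_\beta\mu_\gamma(\beta)y_\beta$ for a countably supported probability $\mu_\gamma$. Put
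$$b_\gamma=\sum_{\beta<\gamma}\mu_\gamma(\beta)y_\beta,\qquad m_\gamma=\mu_\gamma[\gamma,\omega_1).$$
Approximate $b_\gamma$ within $\eta$ by a finite rational combination of the $y_\beta$ with $\beta<\gamma$. The pressing down lemma then gives a stationary set $\Sigma$ on which $b_\gamma$ varies by at most $2\eta$ in norm, while $m_\gamma$ and $g^*(z_\gamma)$ vary by at most $\eta$.

Choose $\gamma\in\Sigma$ and a strictly increasing sequence $\gamma_j\to\gamma$ in $\Sigma$ with $\mu_{\gamma_j}[\gamma,\omega_1)=0$. Then $z_{\gamma_j}\in L_\gamma$. Weak\* continuity at $\gamma$ gives
$$z_{\gamma_j}(x_\gamma)=b_{\gamma_j}(x_\gamma)+m_{\gamma_j}y_\gamma(x_\gamma)+o(1).$$
On the other hand, $z_\gamma(x_\gamma)\le b_\gamma(x_\gamma)+m_\gamma y_\gamma(x_\gamma)$, because $x_\gamma\in H$. Since $E(x_\gamma,z_\gamma)=0$, we obtain
$$E(x_\gamma,z_{\gamma_j})\le\eta+3n\eta+o(1),$$
which contradicts (4.1). □

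Recall that a space is *Plichko* if it has a countably norming Markushevich basis. Within this class, the hypotheses used for Fréchet smoothness in [6, Corollary 3.4 and Example 3.6(c)] cannot be relaxed once the boundary values are prescribed.

**Corollary 4.2.** *For a Plichko space $X$, the following are equivalent.*

*(a) Every cone in $X$ has a Fréchet differentiable defining function.*

*(b) $X$ is a weakly compactly generated Asplund space.*

*(c) $X$ has an equivalent norm whose dual is LUR.*

**Proof.** (a) $\Rightarrow$ (b): Apply Fact 2.1 to the norm of a hyperplane. This gives a coercive $C^1$ function, and hence a $C^1$ bump, so $X$ is Asplund. In some equivalent norm, the dual ball of $X$ is a Valdivia compact [16]. By Theorem 4.1 it contains no copy of $[0,\omega_1]$, and a Valdivia compact with this property is Corson [8]. An Asplund space with Corson dual ball is weakly compactly generated [18].

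For (b) $\Rightarrow$ (c), see [9, Chapter VII]. The implication (c) $\Rightarrow$ (a) was noted after Fact 2.1. □

## 5. Spaces of Continuous Functions

The index $\operatorname{Sz}(c_0,\epsilon)$ has order $1/\epsilon$, so $c_0$ just escapes Theorem 3.3. We now show that it has no obstruction at all. The proof draws on Hájek's smoothing of norms with $\sigma$-compact boundaries [12], on the use of the $\ell_1$ norm by Bible and Smith [5], and on Azagra's gluing of convex minorants [1].

**Theorem 5.1.** *If $X$ is isomorphic to a subspace of $c_0$, then every Lipschitz convex function on $X$ is a uniform limit of $C^\infty$ convex functions. Consequently, every cone in $X$ has a $C^\infty$ defining function.*

**Proof.** Lipschitz convex functions extend from subspaces, so let $f$ be such a function on $c_0$. Fix $\delta>0$ and put $h(x)=\inf_{\|u\|\le2\delta}f(x+u)$. Then $h$ is Lipschitz and convex, $|h-f|\le2\delta\operatorname{Lip}f$, and $h^*=f^*+2\delta\|\cdot\|_1$.

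We claim that $\partial h$ maps each ball of radius $\delta$ to a relatively norm compact set. Let $y_j\in\partial h(x_j)$ with $\|x_j-x_0\|\le\delta$, and pass to a subsequence with weak\* limit $y$. Then $f^*(y)\le\liminf f^*(y_j)<\infty$, and
$$f^*(y_j)-f^*(y)+2\delta(\|y_j\|_1-\|y\|_1)\le(y_j-y)(x_j)\le\delta\|y_j-y\|_1+o(1).$$
In $\ell_1$ we have $\|y_j\|_1-\|y\|_1=\|y_j-y\|_1+o(1)$. Hence $y_j\to y$ in norm, as claimed.

Cover $c_0$ by a sequence of such balls. Let $V_n$ be the union of the first $n$, and let $\eta_n=2^{-n}\delta$. The affine functions supporting $h$ at points of $V_n$ have bounded constant terms and a relatively compact set of slopes. So there is a finite set $\mathcal A_n$ of affine minorants of $h$ whose maximum exceeds $h-\eta_n$ on $V_n$.

Take a $C^\infty$ convex function $\theta\ge0$ that vanishes exactly on $(-\infty,0]$ and has $\theta(1)=1$. Define
$$\Theta(x,r)=\sum_{n\ge1}\sum_{a\in\mathcal A_n}\theta\Big(2+\frac{a(x)-r}{\eta_n}\Big).$$
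This function is convex, and it is nonincreasing in $r$. The $n$th group of terms vanishes when $r\ge h(x)+2\eta_n$. Thus the sum is locally finite on $\{r>h(x)\}$, and $\Theta(x,h(x)+\delta)=0$. If $x\in V_n$, then some $a\in\mathcal A_n$ has $r:=a(x)+\eta_n>h(x)$, and $\Theta(x,r)\ge1$ for this $r$.

It follows that $\Theta(x,g(x))=1$ for a unique $g(x)\in(h(x),h(x)+\delta)$, and $\partial_r\Theta<0$ there. The function $g$ is $C^\infty$ by the implicit function theorem. It is convex because its epigraph is $\{\Theta\le1\}$. Letting $\delta\to0$ proves the first assertion, and Fact 2.1 gives the second. □

Although the spaces $C[0,\xi]$ all have equivalent $C^\infty$ norms [14], their cones divide them into three groups.

**Theorem 5.2.** *Let $\xi$ be an infinite ordinal, and let $X=C[0,\xi]$.*

*(a) If $\xi<\omega^\omega$, then every cone in $X$ has a $C^\infty$ defining function.*

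*(b) If $\omega^\omega\le\xi<\omega_1$, then every cone has a $C^1$ defining function, but some line-free cone has none with locally uniformly continuous derivative.*

*(c) If $\xi\ge\omega_1$, then the cone of nonnegative functions has no defining function.*

**Proof.** (a) Here $X$ is isomorphic to $c_0$ [4], so Theorem 5.1 applies.

(b) The dual is separable, so $X$ has an equivalent norm with LUR dual. This gives the first assertion. Distinct Dirac measures are at distance $2$. By induction, the Dirac measures of the $n$th Cantor–Bendixson derivative of $[0,\xi]$ lie in $B_1^n$. These derivatives are all nonempty, so $\operatorname{Sz}(X)>\omega$ and Corollary 3.4(a) applies.

(c) This part reduces to a theorem of Fabian, Hájek and Zizler [10]: the continuous functions on $[0,\omega_1]$ that vanish at $\omega_1$ admit no equivalent Gateaux differentiable lattice norm.

Suppose that $G$ is a defining function. Choose $z$ and $c$ with $G(z)<c<0$, and put $h(x)=G(z-x^2)$. By (2.1), whose proof used no differentiability, $h$ is convex and $h(x)\le h(x')$ whenever $|x|\le|x'|$. So $\{h\le c\}$ is the unit ball of an equivalent lattice norm. For $x$ in this ball, $z-x^2$ is interior to the cone, where $G$ is locally Lipschitz and Gateaux differentiable. Thus $h$ is Gateaux differentiable at $x$, and the norm is Gateaux differentiable by [6, Fact 2.2]. Restricting it to the functions that vanish on $[\omega_1,\xi]$ gives a contradiction. □

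These results do not characterize the separable spaces in which the finite dimensional theorem holds in full. We leave the following open.

**Question 5.3.** If every cone in a separable Banach space $X$ has a $C^\infty$ defining function, must $X$ be isomorphic to a subspace of $c_0$?
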